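# Binary embeddings with deterministic structured projections

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary embedding multiplies a vector by a matrix and keeps the signs, so that Hamming distances estimate angles. We study the extreme case in which no random bits are available and the dataset is the entire sphere of $\mathbb R^n$. We construct, in deterministic polynomial time, a matrix with
$$n\cdot\exp\big((\log\log\log n)^{1+o(1)}\big)=n(\log n)^{o(1)}$$
rows whose signs preserve all angles up to $o(1)$. The matrix also reproduces the statistics of a Gaussian projection under every Lipschitz nonlinearity. In particular, it embeds $\ell_2^n$ into $\ell_1$ with distortion $1+o(1)$. Indyk's explicit embedding has $n\cdot\exp((\log\log n)^{O(1)})$ rows, so the exponent of the overhead drops exponentially. The main new tool is a Boolean function that is fooled by bounded independence and yet satisfies an uncertainty principle at a polynomially larger scale.

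## 1. Introduction

Choromanska et al. (2016) asked how much of the Gaussian matrix in the hash $x\mapsto\mathrm{sign}(Ax)$ can be replaced by structure. They spread a small "budget of randomness" over the matrix and studied the resulting angle estimates on a finite dataset. They also viewed the hash as an untrained layer of a neural network. The strongest form of their question sets the budget to zero and asks for one matrix that works for all inputs.

A Gaussian matrix does this with $O(n)$ rows at any fixed accuracy. Constructing a comparable matrix deterministically is closely tied to an old problem of convex geometry, that of finding explicit almost Euclidean subspaces of $\ell_1$.

The known constructions flatten vectors in stages. Suppose that every vector is already spread over a $2^{-\Theta}$ fraction of the coordinates. One stage divides $\Theta$ by a constant and multiplies the dimension by at least a constant. Starting from $\Theta=\log n$, about $\log\log n$ stages are needed, so even ideal stages of this kind leave a polylogarithmic overhead.

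We construct a stage that replaces $\Theta$ by $\Theta^{1-c}$, at a cost in dimension that depends only on the accuracy. Thus $O(\log\log\log n)$ stages suffice. We do not reach the optimal length $O(n)$. Our constants are very large and the result is purely asymptotic.

Section 2 reviews earlier work and Section 3 describes the mechanism. Section 4 states the results and Section 5 concludes. The Supplementary Material contains the remaining proofs.

## 2. Related work

Signs of Gaussian projections were used for angular hashing by Charikar (2002). Plan and Vershynin (2014) proved guarantees for infinite sets. Structured versions were studied by Yi et al. (2015), Choromanska et al. (2016), Dirksen and Stollenwerk (2018) and Dirksen et al. (2022). All of these constructions are random.

Almost Euclidean subspaces of $\ell_1$ of proportional dimension exist by Kashin (1977) and Figiel et al. (1977). Indyk (2007) gave an explicit embedding with distortion $1+o(1)$ and dimension $n2^{(\log\log n)^{O(1)}}$; see also Fawzi et al. (2013). Guruswami et al. (2010) obtained proportional dimension with the unbounded distortion $(\log n)^{O(\log\log\log n)}$. Linear dimension and constant distortion are known with $n^\gamma$ random bits (Guruswami et al., 2008; Indyk and Szarek, 2010). We know of no published deterministic polynomial-time embedding with constant distortion and dimension $O(n\log n)$.

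We borrow several ideas. Alternating extractors with uncertainty principles is due to Indyk. Regrouping coordinates along an expander and treating the blocks separately follows the papers of Guruswami et al. and of Indyk and Szarek. Sandwiching polynomials are the standard tool for bounded independence (Bazzi, 2009), and Boppana et al. (2019) studied bounded independence for modular sums.

We also need a frame that breaks the square-root bottleneck for restricted isometries. The first such frames are due to Bourgain et al. (2011), and Kümmerle and Mixon (2026) reached the exponent $2/3$. We derive the version that we need from a theorem of Zahl (2022), and claim no novelty for it.

The new ingredients are the function of Definition 3.2, with its two opposing properties, and its use to recover the dimension lost in a long Indyk-type iteration.

## 3. Hashing mechanism

Throughout, $\log$ has base two and $\|\cdot\|$ is the Euclidean or operator norm. The symbol $\preceq$ denotes the semidefinite order, and $M_T$ is the principal submatrix of $M$ on a set $T$.

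### 3.1 Structured matrices

**Definition 3.1.** For $f:\mathbb F_2^r\to\mathbb C$, let $M_f=\mathcal H\,\mathrm{diag}(f)\,\mathcal H$, where $\mathcal H$ is the normalized Walsh–Hadamard matrix.

Thus $M_f(u,u')=\hat f(u+u')$. If $f$ is Boolean, meaning $\pm1$-valued, then $M_f$ is symmetric and orthogonal.

**Definition 3.2.** Fix sufficiently large absolute constants $\tau$ and $r_0=2r_*+1$, and put $t=100\tau+1$. For $y\in\{\pm1\}^t$ let
$$g(y)=\sqrt2\,\sin\Big(\frac\pi4\sum_{j=1}^t y_j\Big).$$
Let $F_0(\xi)=(-1)^{\xi_0+\xi_1\xi_2+\dots+\xi_{2r_*-1}\xi_{2r_*}}$. Let $F_{\nu+1}=g(F_\nu,\dots,F_\nu)$, where the $t$ copies use disjoint variables.

**Remark 3.1.** Since $t$ is odd, $g$ is Boolean. Also $g(-y)=-g(y)$. Hence $F_\nu$ is a Boolean function of mean zero on $r_\nu=r_0t^\nu$ variables.

### 3.2 Hashing method

The preprocessing is an isometry $V=(V_1,\dots,V_Q)$ that splits a vector into short blocks of nearly equal norm. One small matrix $\Gamma$ is then applied to each block:
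$$x\ \xrightarrow{\ V\ }\ (V_\beta x)_{\beta\le Q}\ \xrightarrow{\ \sqrt Q\,\Gamma\ }\ Ax\ \xrightarrow{\ \mathrm{sign}\ }\ h(x)\in\{\pm1\}^k .$$
If $\theta_{x,y}$ is the angle between $x$ and $y$, we estimate $\theta_{x,y}/\pi$ by $\frac1{2k}\|h(x)-h(y)\|_1$.

We describe the algorithms in exact real arithmetic. The only non-rational operations are square roots, symmetric eigendecompositions, and the numerical search for $\Gamma$. Our estimates tolerate inverse-polynomial backward errors in these operations, so the algorithms also take polynomial time in the bit model.

## 4. Theoretical results

### 4.1 Low-degree envelopes

For a real function $f$ on the uniform Boolean cube, define
$$\mathrm{err}_m(f)=\min\{\mathbb E q:\ |f-s|\le q\text{ pointwise},\ \deg s\le m,\ \deg q\le m\}.$$
Here $s$ and $q$ are real multilinear polynomials in the $\pm1$ variables. This is a seminorm, and it is nonincreasing in $m$.

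The Fourier weight of $g$ is concentrated near degree $t/2$. Our starting point is that degree $0.32t$ already suffices for an envelope.

**Lemma 4.1.** $\mathrm{err}_{32\tau}(g)\le e^{-\Omega(\tau)}$.

The idea is to approximate a square root of the complex exponential in $L_2$ and then square the approximation.

*Proof.* Put $a=\cos(\pi/8)$, $b=\sin(\pi/8)$ and $v=\prod_j(a+iby_j)$. Then $|v|=1$ and $g=\sqrt2\,\mathrm{Im}(v^2)$. Let $m=16\tau$, and let $v_m$ be the part of $v$ of degree at most $m$.

Group the other monomials by their $(m+1)$-st smallest index $j$. Writing $\sigma_m$ for the elementary symmetric polynomial, we get
$$v-v_m=\sum_{j>m}(ib)^{m+1}a^{j-1-m}\,\sigma_m(y_{<j})\,y_j\prod_{l>j}(a+iby_l).$$
The last product has modulus one, so
$$|v-v_m|^2\le q:=t\sum_{j>m}b^{2m+2}a^{2(j-1-m)}\sigma_m(y_{<j})^2 .$$
The polynomial $q$ has degree at most $2m$. Since $\mathbb E\sigma_m(y_{<j})^2=\binom{j-1}m$ and $b^2<0.15$,
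$$\mathbb Eq=t\,\mathbb P(\mathrm{Bin}(t,b^2)>m)\le e^{-\Omega(\tau)}.$$
With $\zeta=\sqrt{\mathbb Eq}$, we have
$$|v^2-v_m^2|\le2|v-v_m|+|v-v_m|^2\le\zeta+q/\zeta+q .$$
The right side has mean at most $3\zeta$. Take $s=\sqrt2\,\mathrm{Im}(v_m^2)$. $\square$

### 4.2 Sparse majorants

**Definition 4.1.** Let $P_0$ be a symmetric matrix indexed by the vertices of a graph $\mathcal G$. A *$\mathcal G$-majorant* of $P_0$ is a symmetric matrix $\widetilde P\succeq P_0$ whose off-diagonal entries vanish outside the edges of $\mathcal G$.

The next lemma gives a projection whose range is far from all sparse vectors, but which has a sparse majorant of comparable trace.

**Lemma 4.2.** There is a constant $\kappa\in(0,1/100)$ with the following property. Let $r$ be large, $J=\lceil r^\kappa\rceil$ and $\Lambda=\lceil r^{1-2\kappa}\rceil$. In time $2^{O(r)}$ one can compute:

- a power of two $R\in[2^J,2^\Lambda]$ and a set $\mathcal I$ of size $R2^r$;
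- an orthogonal projection $P_0$ on $\mathbb R^{\mathcal I}$ with all diagonal entries equal to $1/R$;
- a graph $\mathcal G$ on $\mathcal I$ of maximum degree less than $2^\Lambda$.

They satisfy:

(a) $\|(P_0)_T\|\le4r2^{-J}$ whenever $|T|\le2^{r-\Lambda}$;

(b) $P_0$ has a $\mathcal G$-majorant with all diagonal entries at most $2/R$.

### 4.3 Uniform guarantees for deterministic hashing

The proofs of Lemma 4.2 and of the theorems below are in the Supplementary Material. They run as follows.

- One level of composition multiplies the envelope degree of $F_\nu$ by $33\tau$. It multiplies the logarithm of the support size in its uncertainty principle by $49\tau$.
- We alternate linear extractors with copies of $M_{F_\nu}$. The uncertainty principle gives Lemma 4.2(a), and the envelopes give (b). The dimension grows by the huge factor $R$.
- We color $\mathcal G$ and attach a frame to each color. On typical sparse vectors this suppresses the off-diagonal part of the majorant, leaving energy $O(1/R)$.
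- We add up about $\epsilon R$ permuted copies. Each coordinate of a sparse vector is atypical for at most one copy, and there (a) applies. This removes the factor $R$.

**Theorem 4.1.** There are absolute constants $c\in(0,1/2)$ and $C$ such that the following holds for large $n$ and $2^{-(\log n)^c}\le\epsilon\le1$. In deterministic time $\mathrm{poly}(n)$ one can compute a linear isometry $Z:\mathbb R^n\to\mathbb R^N$, with $N\le Cn/\epsilon$, such that
$$\sum_{i\in T}(Zx)_i^2\le\epsilon\|x\|^2\qquad\text{for all }x\text{ and all }|T|\le n\,2^{-(\log n)^{1-c}}.$$

The dimension is optimal up to the constant $C$, since singletons $T$ already force $N\ge n/\epsilon$. Iterating Theorem 4.1 gives the main result.

**Theorem 4.2.** Let $n$ be large and $\ell=\lceil\log\log\log n\rceil$. In deterministic time $\mathrm{poly}(n)$ one can compute $A\in\mathbb R^{k\times n}$, with $k\le n\,\ell^{O(\ell)}$, that has the following property. For all unit vectors $x,y$ and every $1$-Lipschitz $\varphi:\mathbb R^2\to\mathbb R$,
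$$\Big|\frac1k\sum_{i=1}^k\varphi\big((Ax)_i,(Ay)_i\big)-\mathbb E\,\varphi\big(\langle\mathbf g,x\rangle,\langle\mathbf g,y\rangle\big)\Big|=O(\ell^{-3}),$$
where $\mathbf g\sim\mathcal N(0,I_n)$ and the implied constants are absolute.

**Corollary 4.1.** For large $n$, the hash $h(x)=\mathrm{sign}(Ax)$ satisfies, for all unit $x,y$,
$$\Big|\frac{\|h(x)-h(y)\|_1}{2k}-\frac{\theta_{x,y}}\pi\Big|\le\frac1\ell,\qquad\Big|\frac{\sqrt{\pi/2}}{k}\,\|Ax\|_1-1\Big|\le\frac1\ell .$$

*Proof.* For the second bound take $\varphi(u,v)=|u|$. For the first, Kantorovich duality couples the empirical pair with the Gaussian pair at mean distance at most $w=O(\ell^{-3})$. A sign can change only if the distance is at least $\sqrt w$ or a Gaussian coordinate has modulus at most $\sqrt w$. This has probability $O(\sqrt w)$. The two Gaussian signs differ with probability $\theta_{x,y}/\pi$. $\square$

Taking $\varphi(u,v)=|\phi(u)-\phi(v)|$ shows that an untrained layer with weights $A$ and any Lipschitz activation $\phi$ matches a Gaussian layer in normalized $\ell_1$ distance, for all pairs of unit inputs.

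## 5. Conclusions

Angular hashing of the whole sphere, and almost isometric embedding of $\ell_2^n$ into $\ell_1$, can be done without randomness at an overhead of $(\log n)^{o(1)}$. Whether the overhead can be made constant remains open. In our argument, the limit comes from the sparsity $\Lambda=r^{1-\Omega(1)}$ of the majorant in Lemma 4.2.

---

# Supplementary Material

## 6. Proof of Theorem 4.1

We use two published results.

**Linear extractors** (Raz et al., 2002; for this formulation see Cheraghchi et al., 2012). Let $K\le2^r$ and $0<\delta<1/2$. There are explicit linear maps $E_s:\mathbb F_2^r\to\mathbb F_2^e$, indexed by $s\in\{0,1\}^d$, with $d=O(\log^3(r/\delta))$ and $e=\max(0,\log K-O(d))$. For every distribution $\mu$ with $\max\mu\le1/K$, the total variation distance between $E_s(\mu)$ and uniform is at most $\delta$ on average over $s$.

**Repeated distances** (Zahl, 2022). Let $p\equiv3\pmod4$ be prime, let $a\in\mathbb F_p\setminus\{0\}$, and let $S\subset\mathbb F_p^3$ with $|S|\le p^2$. Then $O(|S|^{3/2})$ pairs $v,v'\in S$ satisfy $\sum_{j=1}^3(v_j-v_j')^2=a^2$.

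### 6.1 Envelopes under composition

Put $\rho=2^{-612}$. Call a Boolean function $f$ *$\Delta$-tame* if $\mathrm{err}_{a\Delta}(f)\le\rho^a$ for all integers $a\ge1$.

**Lemma 6.1.** If $f_1,\dots,f_j$ are $\Delta$-tame and use disjoint variables, then for all integers $a\ge1$,
$$\mathrm{err}_{(j+a)\Delta}(f_1\cdots f_j)\le4^{j+a}\rho^a.$$

*Proof.* Let $s_{i,m},q_{i,m}$ witness $\mathrm{err}_{m\Delta}(f_i)\le\rho^m$, with $s_{i,0}=0$ and $q_{i,0}=1$. Put $d_{i,m}=s_{i,m+1}-s_{i,m}$. Then $|d_{i,m}|\le q_{i,m}+q_{i,m+1}$, a polynomial of degree at most $(m+1)\Delta$ and mean at most $2\rho^m$.

Expand the factors from left to right:
$$\prod_if_i=\sum_{m_1+\dots+m_j<a}\ \prod_id_{i,m_i}+\sum_{i=1}^j\ \sum_{m_1+\dots+m_{i-1}<a}\Big(\prod_{l<i}d_{l,m_l}\Big)\big(f_i-s_{i,\,a-m_1-\dots-m_{i-1}}\big)\prod_{l>i}f_l .$$
The first sum has degree at most $(j+a)\Delta$. The second has at most $2^{j+a}$ terms. Since $|f_l|=1$ and the variables are disjoint, each of these terms is bounded in modulus by a polynomial of degree at most $(j+a)\Delta$ and mean at most $2^j\rho^a$. $\square$

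**Lemma 6.2.** $F_\nu$ is $r_0(33\tau)^\nu$-tame.

*Proof.* The case $\nu=0$ is trivial. Suppose that $f=F_\nu$ is $\Delta$-tame, and write $P\circ f$ for $P(f,\dots,f)$.

Let $P$ be a polynomial on $\{\pm1\}^t$ of degree at most $j\le t$ with $\mathbb E|P|\le2$. It has at most $2^t$ coefficients, each at most $2$ in modulus. For $a\ge\tau$, Lemma 6.1 gives
$$\mathrm{err}_{(j+a)\Delta}(P\circ f)\le2^{t+1}4^{t+a}\rho^a\le2^{306a}\rho^a=\rho^{a/2}.\tag{1}$$

We must show that $\mathrm{err}_{33\tau B\Delta}(g\circ f)\le\rho^B$ for all integers $B\ge1$. If $B\ge4$, apply (1) with $P=g$, $j=t$ and $a=33\tau B-t\ge7\tau B$.

If $B\le3$, take $s,q$ from Lemma 4.1, with $\tau$ so large that $\mathbb Eq\le\rho^3/2$. Apply (1) to both, with $j=32\tau$ and $a=\tau$. This gives polynomials of degree at most $33\tau\Delta$ with
$$|s\circ f-s'|\le q_1,\qquad|q\circ f-q'|\le q_2,\qquad\mathbb Eq_1,\ \mathbb Eq_2\le\rho^{\tau/2}.$$
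Thus $|g\circ f-s'|\le q'+q_1+q_2$. Since $f$ has mean zero, $\mathbb E(q\circ f)=\mathbb Eq$. The envelope therefore has mean at most $\rho^3/2+3\rho^{\tau/2}\le\rho^3$. $\square$

### 6.2 Uncertainty under composition

**Lemma 6.3.** If $\nu\ge1$ and $\log|S|\le(49\tau)^\nu$, then $\|(M_{F_\nu})_S\|\le1/2$.

*Proof.* A *weight* is a function $w$ from the coordinates to $[0,\infty]$ with $\sum e^{-w}\le1$. We identify functions with diagonal matrices. Call a Boolean function $f$ *$b$-uncertain* if, for every weight $w$ and every $\alpha\in(0,1)$,
$$\alpha W+(1-\alpha)M_fWM_f\succeq\alpha(1-\alpha)b\,I,\qquad W=\min(w,2b).\tag{2}$$
Put $\gamma=10^{-6}$. We show by induction that $F_\nu$ is $\gamma^{-1}(49\tau)^\nu$-uncertain, and we obtain the lemma along the way.

*Base case.* Let $b=1/\gamma$ and $Y=M_{F_0}$. Let $\Pi$ be the projection onto the at most $e^{2b}$ coordinates where $w<2b$. The entries of $Y$ have modulus at most $2^{-r_*}$, so $\|\Pi Y\Pi\|\le1/2$ for large $r_*$. Hence $\|\Pi+Y\Pi Y\|\le3/2$. Since $W\succeq2b(I-\Pi)$, the left side of (2) is at least $\min(\alpha,1-\alpha)b\,I$.

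Now let $f=F_\nu$ be $b$-uncertain with $b=\gamma^{-1}(49\tau)^\nu$. Put $Y=M_f$, $U_\pm=(I\pm iY)/\sqrt2$ and $M=M_{F_{\nu+1}}$. Then
$$M=\frac{U_+^{\otimes t}-U_-^{\otimes t}}{i\sqrt2}.$$

*Step 1: one factor.* Let $U$ be either of $U_\pm$. For a complex unit vector $z$, put $z_\phi=(\cos\phi+i\sin\phi\,Y)z$ and $e_\phi=(\cos\phi,\sin\phi)^{\mathsf T}$. Then $\langle z_\phi,Wz_\phi\rangle$ is a real quadratic form in $e_\phi$.

The matrix $\alpha e_0e_0^{\mathsf T}+(1-\alpha)e_{\pm\pi/4}e_{\pm\pi/4}^{\mathsf T}$ has trace $1$ and determinant $\alpha(1-\alpha)/2$. Write it as
$$\lambda e_\phi e_\phi^{\mathsf T}+(1-\lambda)e_{\phi+\pi/2}e_{\phi+\pi/2}^{\mathsf T}.$$
Since $z_{\phi+\pi/2}=iYz_\phi$, we may apply (2) to the unit vector $z_\phi$ with parameter $\lambda$. This gives
$$\alpha W+(1-\alpha)U^*WU\succeq\tfrac12\alpha(1-\alpha)b\,I.$$
If $w,w'$ are weights, so is $\min(w,w')+\ln2$. Therefore, with $W'=\min(w',2b)$,
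$$\alpha W+(1-\alpha)U^*W'U\succeq\big(\tfrac12\alpha(1-\alpha)b-1\big)I.\tag{3}$$

*Step 2: tensor products.* Put $\sigma=\gamma/b$, $s=\alpha\sigma$ and $s'=(1-\alpha)\sigma$. Define
$$\|X\|_\alpha=\sup_{w,w'}\|e^{-s'w'}Xe^{-sw}\|,$$
where the supremum is over weights. By Hölder's inequality, this is the $\ell_p\to\ell_q$ norm with $1/p=1/2+s$ and $1/q=1/2-s'$. As $p\le q$, Minkowski's inequality shows that it is submultiplicative under tensor products.

Let $A_1=sW$ and $A_2=s'U^*W'U$. Then $\|A_1\|+\|A_2\|\le2\gamma$, so
$$\|e^{-s'w'}Ue^{-sw}\|\le\|e^{-A_2}e^{-A_1}\|\le\|I-A_1-A_2\|+3\gamma^2 .$$
By (3) and $b\ge1/\gamma$, this is at most $1-\frac\gamma2\alpha(1-\alpha)+4\gamma^2$. Put $b^*=tb/2$, so that $\sigma b^*=\gamma t/2$. We obtain
$$\|M\|_\alpha\le\sqrt2\,\exp\big(-\sigma b^*(\alpha(1-\alpha)-8\gamma)\big).\tag{4}$$

Take $\alpha=1/2$, and let $w=w'$ equal $\ln|S|$ on $S$ and $\infty$ elsewhere. If $\ln|S|\le b^*/8$, then (4) gives $\|M_S\|\le\sqrt2e^{-\gamma t/20}\le1/2$ for large $\tau$. This proves the lemma for $\nu+1$.

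*Step 3: closing the induction.* Let $\widetilde W=\min(w,b^*)$. Split the coordinates according to whether $w<b^*$. For large $\tau$,
$$\|e^{-s'\widetilde W}Me^{-s\widetilde W}\|\le\|M\|_\alpha+e^{-sb^*}+e^{-s'b^*}\le\exp\big(-\sigma b^*(\alpha(1-\alpha)-9\gamma)\big).$$
Segal's inequality states that $\|e^{X+X'}\|\le\|e^Xe^{X'}\|$ for Hermitian $X,X'$ (Bhatia, 1997, §IX.3). It yields
$$H(\alpha):=\alpha\widetilde W+(1-\alpha)M\widetilde WM\succeq b^*\big(\alpha(1-\alpha)-9\gamma\big)I.$$
For $\alpha\in[0.01,0.99]$, this is at least $0.999\,b^*\alpha(1-\alpha)I$. For $\alpha<0.01$, use $H(\alpha)\succeq100\alpha H(0.01)$, and argue symmetrically for $\alpha>0.99$. In all cases,
$$H(\alpha)\succeq0.98\,b^*\alpha(1-\alpha)I.$$
The number $b'=49\tau b$ satisfies $b'\le0.98b^*$ and $2b'\ge b^*$. Hence $F_{\nu+1}$ is $b'$-uncertain. $\square$

### 6.3 Proof of Lemma 4.2

*Parameters.* Take the largest $\nu$ with $r_\nu\le\sqrt r$. Write $F=F_\nu$, $b=(49\tau)^\nu$ and $\Delta=r_0(33\tau)^\nu$. For a small absolute $\kappa>0$ and all large $r$,
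$$b\ge r^{10\kappa}\Delta .$$
Put $m=\lceil r^{1-6\kappa}\rceil$ and $K_j=2^{j\lfloor b/2\rfloor-1}$. Let $j^*\le3r/b$ be the first index with $K_{j^*}>2^{r-\Lambda}$.

For $1\le j\le j^*$, take linear extractors $E_{j,s}:\mathbb F_2^r\to\mathbb F_2^{e_j}$ for $K=K_{j-1}$ and error $2^{-J}$, with a common seed length $d=O(J^3)$. Their kernels have dimension at least $\Lambda$.

*Construction.* For each pair $(j,s)$ we choose $J^2r_\nu$ vectors in $\ker E_{j,s}$, called directions. There are $2^{O(J^3)}$ directions in total. The number of sums of at most $m$ of them is therefore $2^{O(mJ^3)}\le2^{\Lambda/2}$. We choose each new direction outside the set of such sums of earlier ones. Then any $m$ directions are linearly independent. In particular, the $J^2r_\nu\le m$ directions of one pair $(j,s)$ are independent.

Arrange these directions in $r_\nu$-tuples indexed by $(i,l)\in[J]^2$. Let $F_{j,s,i,l}(\xi)$ be $F$ evaluated at the inner products of $\xi\in\mathbb F_2^r$ with the corresponding tuple. For $a\in\{0,1\}^J$, set
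$$\psi_{j,s,a}=\prod_{i:\,a_i=1}\ \prod_{l=1}^JF_{j,s,i,l}.$$
Let $\Omega$ be the set of sequences $\omega=(s_j,a_j)_{j\le j^*}$, and put $\psi_\omega=\prod_j\psi_{j,s_j,a_j}$. The number $R=|\Omega|$ is a power of two, and
$$J\le\log R=O(rJ^3/b)\le\Lambda/2 .$$
Let $\mathcal I=\Omega\times\mathbb F_2^r$, and let $P_0$ be the projection onto the range of the isometry
$$x\mapsto R^{-1/2}(M_{\psi_\omega}x)_{\omega\in\Omega}.$$
The $(\omega,\omega')$ block of $P_0$ is $R^{-1}M_{\psi_\omega\psi_{\omega'}}$, so its diagonal entries equal $1/R$.

Join distinct points $(\omega,u)$ and $(\omega',u')$ in $\mathcal G$ if $u+u'$ is a sum, possibly empty, of at most $m$ directions. The degree is less than $2^\Lambda$. All of this takes time $2^{O(r)}$.

*Proof of (a).* For a unit vector $y$, let $\mathrm{top}_K(y)=\max_{|T|\le K}\sum_{u\in T}y_u^2$. We claim that
$$\mathbb E_{s,a}\,\mathrm{top}_{K_j}(M_{\psi_{j,s,a}}y)\le\mathrm{top}_{K_{j-1}}(y)+4\cdot2^{-J}.\tag{5}$$
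Since $K_0<1$, iterating (5) gives $\mathbb E_\omega\mathrm{top}_{K_{j^*}}(M_{\psi_\omega}x)\le4r2^{-J}$ for every unit $x$. This implies (a).

The distribution $\mu=(y_u^2)_u$ is within total variation distance $\mathrm{top}_{K_{j-1}}(y)$ of a distribution bounded by $1/K_{j-1}$. Hence $E_{j,s}(\mu)$ is, on average over $s$, within $\mathrm{top}_{K_{j-1}}(y)+2^{-J}$ of uniform.

Let $T_s$ be the union over $a$ of the maximizing sets on the left of (5). Call a fiber of $E_{j,s}$ *heavy* if it contains more than $2^b$ points of $T_s$. The fraction of outputs with a heavy fiber is at most
$$2^{J-b-e_j}K_j\le2^{-b/2+O(J^3)}\le2^{-J}.$$
The matrix $U_a=M_{\psi_{j,s,a}}$ acts separately on each coset of the span of the directions of $(j,s)$. This span lies in $\ker E_{j,s}$, so $U_a$ preserves the mass of every fiber. Heavy fibers thus contribute at most $\mathrm{top}_{K_{j-1}}(y)+2\cdot2^{-J}$ to (5).

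Now consider a coset inside a fiber that is not heavy. Let $S$ be its intersection with $T_s$, and let $\Pi_S$ be the coordinate projection onto $S$. For $a\ne a'$, the restriction of $U_aU_{a'}$ to the coset is a tensor product of identities and at least $J$ copies of $M_F$. The set $S$ lies in the product of its projections to the factors, each of size at most $2^b$. By Lemma 6.3,
$$\|\Pi_SU_aU_{a'}\Pi_S\|\le2^{-J}.$$
The $2^J$ projections $U_a\Pi_SU_a$ therefore have pairwise products of norm at most $2^{-J}$, so their sum has norm at most $2$. These cosets contribute at most $2\cdot2^{-J}$ in total, which proves (5).

*Proof of (b).* Fix $\omega\ne\omega'$. After repeated factors are cancelled, $\psi_\omega\psi_{\omega'}$ is a product of $j\le2j^*J^2$ copies of $F$ on disjoint sets of directions.

Treat the inner products with the directions as independent variables, and apply Lemmas 6.1 and 6.2 with $a=j+\log R$. The error is at most $(16\rho)^a\le1/R$. The degree is
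$$(j+a)\Delta=O(rJ^3\Delta/b)=O(r^{1-7\kappa})\le m .$$
Substituting the actual inner products gives functions of $\xi$, which we take symmetric in $\omega,\omega'$, such that
$$|\psi_\omega\psi_{\omega'}-s_{\omega\omega'}|\le q_{\omega\omega'}.$$
We still have $\mathbb E_\xi q_{\omega\omega'}\le1/R$, because any $m$ directions are linearly independent.

Put $s_{\omega\omega}=1+\sum_{\omega'\ne\omega}q_{\omega\omega'}$, and let $\widetilde P$ have blocks $R^{-1}M_{s_{\omega\omega'}}$. For each $\xi$, the matrix $\big(s_{\omega\omega'}(\xi)-\psi_\omega(\xi)\psi_{\omega'}(\xi)\big)_{\omega,\omega'}$ is symmetric and diagonally dominant with nonnegative diagonal. Hence $\widetilde P\succeq P_0$.

The Fourier support of each $s_{\omega\omega'}$ consists of sums of at most $m$ directions, so $\widetilde P$ is a $\mathcal G$-majorant. Its diagonal entries are $\mathbb Es_{\omega\omega}/R\le2/R$. $\square$

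### 6.4 Suppressing the off-diagonal entries

Keep the objects of Lemma 4.2. Choose a prime $p\equiv3\pmod4$ in $[2^{20\Lambda},2^{20\Lambda+1}]$. Color $\mathcal G$ greedily with colors $\chi(i)\in\mathbb F_p$, so that adjacent vertices get different colors.

Let $\mathfrak q(\zeta)=\zeta_0^2-\zeta_1^2-\zeta_2^2-\zeta_3^2$ and $\mathcal C=\{\zeta\in\mathbb F_p^4:\mathfrak q(\zeta)=0\}$. For $a\in\mathbb F_p$, define the $\mathcal C\times\mathbb F_p^3$ matrix
$$X_a(\zeta,v)=p^{-3/2}\exp\big(2\pi i\,\zeta\cdot(a,v)/p\big).$$
Expand the indicator of $\mathcal C$ in characters and evaluate the four Gauss sums, using that $-1$ is not a square. With $u=(a-a',v-v')$, this gives
$$(X_a^*X_{a'})(v,v')=\mathbf 1[u=0]-p^{-1}\mathbf 1[\mathfrak q(u)=0]+p^{-2}.\tag{6}$$
Each column has squared norm $\vartheta=|\mathcal C|/p^3=1-p^{-1}+p^{-2}$. Also $\|X_a\|^2\le2$, because at most two points of $\mathcal C$ share their last three coordinates.

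**Lemma 6.4.** Let $a\ne a'$, and let $z,z'$ each have at most $p^{1.6}$ nonzero entries. For large $p$,
$$|\langle X_az,X_{a'}z'\rangle|\le p^{-0.1}\|z\|\|z'\|.$$

*Proof.* Let $S,S'\subset\mathbb F_p^3$ be nonempty, with $|S|\le|S'|\le p^{1.6}$. Split $S'$ into at most $2|S'|/|S|$ pieces of size at most $|S|$, and apply Zahl's theorem to the union of $S$ with each piece. The number of pairs in $S\times S'$ with $\mathfrak q(u)=0$ is
$$O(|S'||S|^{1/2})=O\big(p^{0.8}\sqrt{|S||S'|}\big).$$
Integrate this over the level sets of $|z|$ and $|z'|$. If $z_j^*$ is the decreasing rearrangement of $|z|$, then
$$\int_0^\infty|\{|z|>s\}|^{1/2}\,ds\le\sum_jz_j^*/\sqrt j=O(\sqrt{\log p})\,\|z\|.$$
By (6), the inner product is at most $\big(O(p^{-0.2}\log p)+p^{-0.4}\big)\|z\|\|z'\|$. $\square$

Let $\mathcal Z=\mathcal I\times\mathbb F_p^3$ and $N_0=|\mathcal Z|$. Call the sets $\{i\}\times\mathbb F_p^3$ *cells*. Put $X=\bigoplus_iX_{\chi(i)}$ and
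$$P=X^*(P_0\otimes I)X .$$
By (6), $P$ is real. It satisfies $0\preceq P\preceq2I$, its diagonal entries equal $\vartheta/R$, and
$$\mathrm{rank}\,P\le2^r|\mathcal C|=\mathrm{tr}\,P.$$

Fix a power of two $\eta$ with $4r2^{-J}\le\eta\le1$. If $z$ has at most $2^{r-\Lambda}$ nonzero entries, Lemma 4.2(a) gives
$$\langle z,Pz\rangle\le2\eta\|z\|^2.\tag{7}$$

Suppose instead that $z$ has at most $p^{1.6}$ nonzero entries in each cell. The majorant $\widetilde P$ is positive semidefinite, so all its entries have modulus at most $2/R$. Lemma 6.4 and the degree bound then give
$$\langle z,Pz\rangle\le\sum_{i,i'}\widetilde P_{ii'}\langle X_{\chi(i)}z_i,X_{\chi(i')}z_{i'}\rangle\le\frac2R\big(2+2^\Lambda p^{-0.1}\big)\|z\|^2\le\frac6R\|z\|^2.\tag{8}$$

### 6.5 Recovering the dimension

Identify $\mathcal I$ with $\mathbb F_2^{r'}$, where $r'\le2r$. Let $B$ be the least power of two with $B^2\ge p^3$, and fix an injection $v\mapsto(v^{(1)},v^{(2)})$ of $\mathbb F_p^3$ into $\mathbb F_B^2$.

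Let $s$ range over $\eta R$ distinct elements of $\mathbb F_B$. Following the small-bias construction of Alon et al. (1992), define permutations of $\mathcal Z$ by
$$\pi_s(i,v)=(i+o_s(v),v),\qquad o_s(v)=\big(\mathrm{Tr}(s\,v^{(1)}(v^{(2)})^l)\big)_{0\le l<r'}.$$
The preimages of cells under $\pi_s$ are called *$s$-cells*.

**Lemma 6.5.** Every $T\subset\mathcal Z$ with $|T|\le2^{r-31\Lambda}$ has pairwise disjoint subsets $T_s$ such that $T\setminus T_s$ has at most $p^{1.6}$ points in each $s$-cell.

*Proof.* For $s\ne s'$, view a point of $\mathcal Z$ as an edge joining its $s$-cell to its $s'$-cell. This is a subgraph of the bipartite Cayley multigraph on $\mathbb F_2^{r'}$ whose $B^2$ generators are the values of $o_{s+s'}$ on $\mathbb F_B^2$.

A nontrivial character corresponds to a nonzero polynomial of degree less than $r'$. Its eigenvalue is $B$ times the number of roots of that polynomial in $\mathbb F_B$, hence at most $r'B$.

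Let $T'\subset T$ be nonempty, with endpoint sets $S$ and $S'$. Since $|S|,|S'|\le|T|\le|\mathcal I|/B$, the expander mixing lemma gives
$$|T'|\le\frac{B^2|S||S'|}{|\mathcal I|}+r'B\sqrt{|S||S'|}\le(r'+1)B\max(|S|,|S'|).$$
So some endpoint has degree at most $(r'+1)B$ in $T'$. Assign its edges to it, delete them, and repeat. This partitions $T$ into sets $T^{s,s'}$ and $T^{s',s}$. The first has at most $(r'+1)B$ points in each $s$-cell, and the second has at most that many in each $s'$-cell.

Set $T_s=T\setminus\bigcup_{s'\ne s}T^{s,s'}$. These sets are pairwise disjoint. Each $s$-cell contains at most $R(r'+1)B\le p^{1.6}$ points of $T\setminus T_s$. $\square$

Let $P_s$ be $P$ with its rows and columns pulled back by $\pi_s$. Put
$$G=\sum_sD_sP_sD_s,$$
where the $D_s$ are diagonal sign matrices chosen below.

Let $z$ be supported on a set $T$ as in Lemma 6.5. For each $s$, split $z$ into its parts on $T\setminus T_s$ and on $T_s$. Apply (8) to the first part and (7) to the second. Since the $T_s$ are disjoint,
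$$\langle z,Gz\rangle\le\sum_s\Big(\frac{12}R\|z\|^2+4\eta\|z_{T_s}\|^2\Big)\le16\eta\|z\|^2.\tag{9}$$

Put $\theta=\mathrm{tr}\,G=\eta\vartheta N_0$, and note that $\mathrm{rank}\,G\le\theta$. Choose the $D_s$ in order from a pairwise independent family of $O(N_0)$ sign patterns. Each is chosen to minimize the trace inner product of $D_sP_sD_s$ with the sum of the earlier terms. The average of this inner product over the family involves only the constant diagonals. Therefore
$$\mathrm{tr}\,G^2\le\sum_s\mathrm{tr}\,P_s^2+\theta^2/N_0\le3\theta .$$

Let $E$ be the span of the eigenvectors of $G$ with eigenvalue at least $1/2$. By the rank bound, the other eigenvalues sum to at most $\theta/2$. Cauchy–Schwarz then gives
$$\dim E\ge\frac{(\theta/2)^2}{3\theta}\ge\frac{\eta N_0}{13}.$$
The projection onto $E$ is at most $2G$ in the semidefinite order. By (9), every unit vector of $E$ has squared mass at most $32\eta$ on any $2^{r-31\Lambda}$ coordinates.

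Finally, put $c=\kappa/2$, and let $n$ and $\epsilon$ be as in Theorem 4.1. Take
$$r=\lfloor\log n-100(\log n)^{1-2\kappa}\rfloor,$$
and let $\eta$ be the largest power of two not exceeding $\epsilon/32$. For large $n$,
$$\eta\ge4r2^{-J},\qquad N_0\le2^{r+62\Lambda}\le n,\qquad2^{r-31\Lambda}\ge n2^{-(\log n)^{1-c}}.$$
Embed $\mathbb R^n$ isometrically in the direct sum of $\lceil n/\dim E\rceil$ copies of $E$. The mass bound holds in each copy, and hence in the sum. The ambient dimension is at most $26n/\eta=O(n/\epsilon)$. $\square$

## 7. Proof of Theorem 4.2

Put $\epsilon=\ell^{-4}$ and $\Theta_*=(\log\ell)^{2/c}$. Call an isometry $V:\mathbb R^n\to\mathbb R^N$ *$(\Theta,\delta)$-flat* if, for every unit vector $x$,
$$\sum_i\big((Vx)_i^2-2^\Theta/N\big)_+\le\delta.$$
Fewer than $K$ coordinates of a unit vector have squared mass above $1/K$. Hence the map of Theorem 4.1 from $\mathbb R^B$ to $\mathbb R^D$, padded with zeros if desired, is
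$$\big((\log B)^{1-c}+\log(D/B),\ \epsilon\big)\text{-flat}.\tag{10}$$

We use powers of the Margulis–Gabber–Galil graphs (Hoory et al., 2006, §8). For every perfect square $Q$ and every $D$ that is a power of $8$, they give an explicit $D$-regular bipartite multigraph on $Q+Q$ vertices. Its transition matrix $\mathcal T$ has second singular value at most $D^{-1/20}$. Thus, if $0\le\mu'\le2^{\Theta+1}/Q$ has total mass at most one and $\Theta\ge1$, then
$$\Big\|\mathcal T\mu'-\frac{\|\mu'\|_1}Q\mathbf 1\Big\|_1\le D^{-1/20}\sqrt Q\,\|\mu'\|_2\le D^{-1/20}2^\Theta.\tag{11}$$

**Lemma 7.1.** Let $n$ be large and $\Theta_*\le\Theta\le2(\log n)^{1-c}$. From a $(\Theta,\delta)$-flat isometry one can compute a $(\Theta^{1-c/2},\delta+3\epsilon)$-flat isometry whose dimension is larger by a factor $O(\epsilon^{-2})$.

*Proof.* Let $B=2^{60\lceil\Theta\rceil}=n^{o(1)}$. Pad the output by a factor of at most two, so that it consists of $Q$ blocks of size $B$, with $Q$ a square.

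Apply Theorem 4.1 in each block, padding the output dimension to a power of eight $D=O(B/\epsilon)$. Identify the resulting coordinates with the edges of the expander, so that the blocks are the left vertices. Regroup the coordinates by right vertex, and apply Theorem 4.1 again in each group. Both applications are allowed, because $\Theta^c\ge(\log\ell)^2\ge\log(1/\epsilon)$. By (10), both inner maps are $(\Theta',\epsilon)$-flat, with $\Theta'=O(\Theta^{1-c})$.

Fix a unit input. Apart from total mass $\delta$, the masses of the left blocks form a vector $\mu'\le2^{\Theta+1}/Q$.

After the first inner map, apart from total mass $\delta+\epsilon$, an edge at vertex $i$ carries mass at most $2^{\Theta'}\mu'(i)/D$. With the same exception, the masses of the right groups are at most $2^{\Theta'}\mathcal T\mu'$.

We have $2^{\Theta'}D^{-1/20}2^\Theta\le2^{-\Theta}\le\epsilon$. So by (11), apart from total mass $\delta+2\epsilon$, each right group has mass at most $2^{\Theta'}/Q$.

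The second inner map therefore yields a $(2\Theta',\delta+3\epsilon)$-flat isometry. Finally, $2\Theta'\le\Theta^{1-c/2}$ for large $n$. $\square$

*The preprocessing.* Apply Theorem 4.1 once to $\mathbb R^n$, and then apply Lemma 7.1 until $\Theta\le\Theta_*$. Each round multiplies $\log\Theta$ by $1-c/2$, so there are $O(\ell)$ rounds. The result is $(\Theta_*,O(\ell^{-3}))$-flat and has dimension at most $n\ell^{O(\ell)}$.

Pad this dimension to a square $Q$. Take an expander of degree $d=2^{O(\Theta_*)}$ with $d^{-1/20}2^{\Theta_*}\le\epsilon$. Copy each coordinate, multiplied by $d^{-1/2}$, onto its $d$ edges, and group the edges by right vertex. This defines an isometry $V=(V_\beta)_{\beta\le Q}$ with $V_\beta:\mathbb R^n\to\mathbb R^d$. By (11), for every unit $x$,
$$\mathbb E_\beta\,\big|\,Q\|V_\beta x\|^2-1\big|=O(\ell^{-3}).\tag{12}$$
For large $n$ we have $d\le2^\ell$.

*The small matrix.* Let $\mathcal W$ denote the Wasserstein-1 distance on $\mathbb R^2$. We need a matrix $\Gamma\in\mathbb R^{M\times d}$ such that, for all orthonormal $u,v\in\mathbb R^d$,
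$$\mathcal W\Big(\frac1M\sum_{i=1}^M\delta_{((\Gamma u)_i,(\Gamma v)_i)},\ \mathcal N(0,I_2)\Big)=O(\epsilon).\tag{13}$$

A standard Gaussian matrix with $M=\lceil C'd\epsilon^{-3}\rceil$ rows, for a large constant $C'$, has this property with positive probability. For a fixed pair, the distance has mean $O(M^{-1/3})$ (Fournier and Guillin, 2015). It is also $M^{-1/2}$-Lipschitz in $\Gamma$ for the Frobenius norm. Gaussian concentration therefore handles an $\epsilon$-net of $O(1/\epsilon)^{2d}$ pairs. The bound $\|\Gamma\|\le3\sqrt M$, which holds with high probability, extends the estimate to all pairs.

Rounding the entries to multiples of $\epsilon/d$ changes the distance by $O(\epsilon)$. We can thus find $\Gamma$ by exhaustive search, checking that $\|\Gamma\|\le4\sqrt M$ and approximating the distances on the net. This takes time $\exp(\mathrm{poly}(d/\epsilon))=n^{o(1)}$.

*Conclusion.* Let $A$ be the matrix obtained by stacking the matrices $\sqrt Q\,\Gamma V_\beta$. It has $k=QM\le n\ell^{O(\ell)}$ rows.

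First let $x,y$ be orthonormal, and let $\Sigma_\beta$ be the Gram matrix of $\sqrt QV_\beta x$ and $\sqrt QV_\beta y$. Applying (12) to $x$, $y$ and $(x+y)/\sqrt2$ gives
$$\mathbb E_\beta\|\Sigma_\beta-I\|_F=O(\ell^{-3}).$$
By (13) and a linear change of variables, the empirical law in block $\beta$ is within $O(\epsilon\sqrt{\mathrm{tr}\,\Sigma_\beta})$ of $\mathcal N(0,\Sigma_\beta)$. Moreover,
$$\mathcal W\big(\mathcal N(0,\Sigma_\beta),\mathcal N(0,I_2)\big)\le\|\Sigma_\beta^{1/2}-I\|_F\le\|\Sigma_\beta-I\|_F .$$
Since $\mathbb E_\beta\mathrm{tr}\,\Sigma_\beta=2$, averaging over $\beta$ shows that the empirical law of the pairs $((Ax)_i,(Ay)_i)$ is within $O(\ell^{-3})$ of $\mathcal N(0,I_2)$.

An arbitrary pair of unit vectors is obtained from an orthonormal pair by a $2\times2$ matrix of norm at most $\sqrt2$. The same estimate therefore holds for it, with the corresponding Gaussian law. Testing against $1$-Lipschitz functions completes the proof. $\square$
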